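# THE EXACT ORDER OF THE LOG LOG TERM FOR THE MTY PREDICTOR-CORRECTOR ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strictly feasible primal-dual pair of linear programs whose $m\times n$ constraint matrix $A$ has full row rank. Vavasis and Ye divided the central path into $\mathcal O(n^2)$ parts, each either almost straight or short in terms of a condition number of $A$. Monteiro and Tsuchiya showed that, for fixed $A$ and large $t$, the Mizuno–Todd–Ye predictor-corrector (MTY P-C) algorithm divides the duality gap by $t$ in $\mathcal O(n^2\log\log t)$ iterations, whatever the right-hand side and cost. We show that $n^2$ can be replaced in both statements by

$$\Phi(m,n)=n+r^2\,\frac{\log(n/r)}{\log n},\qquad r=\min\{m,n-m\},$$

and that this is the exact worst-case order for all $2\le m\le n-2$. In particular, the worst case over all $m$ is $\Theta(n^2/\log n)$, although there can be $\Theta(n^2)$ crossover events. The upper bound rests on a multiscale rank argument, and the lower bound on merging circuits.

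**Key words.** interior-point algorithms, predictor-corrector, central path, crossover events, finite termination, linear programming

**AMS subject classifications.** 90C05, 90C51, 90C60

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $c\in\mathbb R^n$, we study the pair of linear programming (LP) problems

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\}. \tag{1.1}$$

The algorithm of Mizuno, Todd, and Ye [11] reduces the normalized duality gap from $\mu_0$ to $\eta$ in $\mathcal O(\sqrt n\log(\mu_0/\eta))$ iterations. Vavasis and Ye [17] gave a path-following method whose complexity depends on $A$ alone. By counting crossover events, they also showed that the central path consists of $\mathcal O(n^2)$ straight parts and short curved parts. Mizuno, Megiddo, and Tsuchiya [10] then found an instance with more than $n^2/8$ crossover events. Monteiro and Tsuchiya [12] applied crossover events to the unmodified MTY P-C algorithm and obtained the bound

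$$\mathcal O\big(\min\{n^2\log\log(\mu_0/\eta),\ \log(\mu_0/\eta)\}+n^{3.5}\log(\bar\chi^*_A+n)\big), \tag{1.2}$$

where $\bar\chi_A^*$ is a scaling-invariant condition number. The first term pays for a phase of quadratic convergence on each straight part.

Much of the later work concerns steps that cross a straight part at once. Dadush, Huiberts, Natura, and Végh [4] reached $\mathcal O(n^{2.5}\log n\log(\bar\chi_A^*+n))$ iterations in this way. Allamigeon et al. [2] and Dadush et al. [6] related such methods to the least number of segments needed to follow the path. We know of no published bound of order below $n^2$ on the number of parts.

The bound (1.2) raises a question that involves no condition number. Let $\mathrm{It}_A(t)$ be the largest number of iterations that the MTY P-C algorithm needs to divide the gap by $t$, over all $b$, $c$, and well-centered starting points. Put

$$\gamma(A)\equiv\limsup_{t\to\infty}\frac{\mathrm{It}_A(t)}{\log\log t}.$$

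Informally, $\gamma(A)$ counts how often the algorithm can attain quadratic convergence and then lose it. By (1.2), $\gamma(A)=\mathcal O(n^2)$ for every $A$. How large can it really be?

We prove that, for $2\le m\le n-2$, the supremum of $\gamma(A)$ over $m\times n$ matrices of full row rank has the order of

$$\Phi=\Phi(m,n)\equiv n+r^2\,\frac{\log(n/r)}{\log n},\qquad r\equiv\min\{m,n-m\}.$$

So does the worst-case number of straight and short parts of the central path. This order is $n^2/\log n$ when $r$ is proportional to $n$. It is $r^2$ when $r^{1+\epsilon}\le n\le r^2$ for a fixed $\epsilon>0$, and it is $n$ when $n\ge r^2$.

The proof also answers two questions from the last section of [12]. Our upper bound holds for every method that stays in the usual 2-norm neighborhood and matches the gap reduction of the MTY P-C algorithm, as conjectured there. Our lower bound shows that the algorithm has no iteration bound depending on $A$ alone, even with the finite termination procedure of [12].

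The main contribution is the subquadratic count. The path can turn only when the gap is near a product $x_k^*s_l^*$ of optimal values, and these products form a grid. A variable that turns often makes short visits to the lines of this grid. We show that orthogonality forces short visits to be accompanied by longer ones at every scale, while the total length of all visits is bounded.

Several of our tools have precedents. The staircases of section 3 are a version of the tropical central path [1] and the max central path [2], which is described through circuits in [5]. Lemma 3.3 is related to the analysis of polarized segments in [2]. The lower bound uses Batcher's bitonic merging [3] in a multiway form (compare [13]), and sorting networks have been encoded in linear programs before, for example in [7]. The logarithm in the upper bound parallels the $n\log n$ lower bounds for monotone merging circuits [9, 14], but our argument has to cover arbitrary real matrices.

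Section 2 reviews the algorithm and states the results. Section 3 introduces the grid and its active pairs, and section 4 counts those pairs. Sections 5 and 6 prove the upper and lower iteration bounds. Section 7 gives implications for the central path and for integral data, and section 8 concludes.

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Products, quotients, and powers of vectors are componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. The columns of $A$ indexed by $S$ form $A_S$. The length of an interval of integers is its number of elements. Implied constants depend at most on the neighborhood parameter $\beta$.

## 2. The algorithm and the main results

### 2.1. Assumptions and condition number

Throughout, $1\le m<n$ and the following assumptions hold.

**A.1.** Both problems in (1.1) are strictly feasible.

**A.2.** The matrix $A$ has rank $m$.

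We suppress $y$ and write $w=(x,s)$. The *gap* $\mu(w)=x^Ts/n$ is an affine function on the feasible set. The neighborhood $\mathcal N(\beta)$ consists of the strictly feasible $w$ with $\|xs/\mu(w)-\mathbf 1\|\le\beta$.

A *basis* is a set $\mathcal B$ for which $A_{\mathcal B}$ is square and nonsingular. We use the formula $\bar\chi_A=\max_{\mathcal B}\|A_{\mathcal B}^{-1}A\|$ from [12, Proposition 2.1]. The number $\bar\chi_A^*$ is the infimum of $\bar\chi_{AD}$ over positive diagonal matrices $D$. Put

$$\Gamma\equiv4n\bar\chi_A .$$

A nonzero vector of a subspace is *elementary* if its support is minimal. Every vector of the subspace is a sum of elementary vectors whose nonzero entries agree with it in sign [15]. If $z$ is elementary in $\operatorname{Ker}A$ or $\operatorname{Im}A^T$ and $z_k=1$, then its nonzero entries are, up to sign, entries of some $A_{\mathcal B}^{-1}A$. Hence $\|z\|_\infty\le\bar\chi_A$.

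### 2.2. The P-C iteration

The affine scaling (AS) direction $\Delta w\in\operatorname{Ker}A\times\operatorname{Im}A^T$ at $w$ solves $s\Delta x+x\Delta s=-xs$. With $\mu=\mu(w)$ and $\delta=(s/x)^{1/2}$, its residuals are

$$Rx\equiv\frac{\delta(x+\Delta x)}{\sqrt\mu},\qquad Rs\equiv\frac{\delta^{-1}(s+\Delta s)}{\sqrt\mu}=-\frac{\delta\Delta x}{\sqrt\mu}.$$

Let $\varepsilon(w)\equiv\max_k\min\{|Rx_k|,|Rs_k|\}$.

Fix $\beta\in(0,1/4]$. From $w\in\mathcal N(\beta)$, the MTY P-C algorithm follows $\Delta w$ for as long as it remains in $\mathcal N(2\beta)$. One centering step, which preserves the gap, then gives $w^+\in\mathcal N(\beta)$. By [12, Lemma 2.5],

$$\mu(w^+)\le\min\Big\{1-\sqrt{\beta/n},\ \sqrt n\,\varepsilon(w)/\beta\Big\}\,\mu(w). \tag{2.1}$$

The finite termination (FT) procedure of [12] guesses that $B(w)\equiv\{k:|Rs_k|\le|Rx_k|\}$ is the optimal support. It can succeed only if some optimal $x$ is positive on $B(w)$.

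The predictor segment extends backward as far as it extends forward, in the following sense.

**Lemma 2.1.** *Let $w\in\mathcal N(\beta)$ have gap $\mu$, and let $\mu^+$ be the gap after one iteration. Then the line through $w$ with direction $\Delta w$ lies in $\mathcal N(2\beta)$ at all gaps in $(\mu^+,\mu^2/\mu^+)$.*

*Proof.* The point $w(t)=w+(1-t)\Delta w$ has gap $t\mu$, and

$$\frac{x(t)s(t)}{t\mu}=\frac{xs}{\mu}+\Big(t+\frac1t-2\Big)\frac{\Delta x\Delta s}{\mu}.$$

This expression is unchanged by $t\mapsto1/t$. The proximity condition holds for $\mu^+/\mu<t\le1$, so it also holds for $1\le t<\mu/\mu^+$. No product $x_k(t)s_k(t)$ vanishes on this range, and hence $w(t)$ stays positive. ∎

### 2.3. Main results

**Theorem 2.2.** *Let $w^0,w^1,\dots$ be points of $\mathcal N(1/2)$ such that consecutive terms satisfy (2.1), for instance the iterates of the MTY P-C algorithm. Let $0<\eta<\mu_0\equiv\mu(w^0)$. Then the number of terms with gap above $\eta$ is*

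$$\mathcal O\Big(\Phi\log\Big(1+\frac{\log(\mu_0/\eta)}{\Phi}\Big)+\Phi\sqrt n\,\log(\bar\chi_A^*+n)\Big).$$

**Theorem 2.3.** *For $2\le m\le n-2$, there is a matrix $A\in\{0,\pm1\}^{m\times n}$ of rank $m$ with the following property. For every $\Lambda\ge n^6$ there are integral $b,c$ satisfying A.1, with entries of absolute value at most $n2^\Lambda$, such that the MTY P-C algorithm, started at any $w^0\in\mathcal N(\beta)$ with $\mu(w^0)\ge2^\Lambda$, generates $\Omega(\Phi\log\Lambda)$ iterates with gap above $4$. The FT procedure fails at all of them.*

Together these theorems give $\sup_A\gamma(A)=\Theta(\Phi)$ for $2\le m\le n-2$.

For the geometric counterpart, call an interval $[\nu',\nu]$ *short* if $\nu/\nu'\le(16n\bar\chi_A^*)^4$. Call it *straight* if a line segment contained in $\mathcal N(1/2)$ joins a point of gap $\nu'$ to a point of gap $\nu$.

**Theorem 2.4.** *Every interval $[\eta,\mu_0]\subset(0,\infty)$ is a union of $\mathcal O(\Phi)$ intervals, each short or straight. For the instances of Theorem 2.3, covering $[1,2^\Lambda]$ requires $\Omega(\Phi)$ such intervals.*

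## 3. Basic tools

In this section we attach a grid of index sets to the problem. We show that the grid determines the central path up to the factor $\Gamma$, and that it locates the places where the AS step can be short.

### 3.1. A grid of complementary partitions

Fix basic optimal solutions $x^*$ and $s^*$. Let $\alpha_1>\dots>\alpha_p$ be the distinct positive entries of $x^*$, and let $\sigma_1<\dots<\sigma_q$ be those of $s^*$. Thus $p\le m$ and $q\le n-m$. Put $\alpha_0=\infty$, $\sigma_0=0$, and $\nu/\sigma_0=\infty$. For $0\le i\le p$ and $0\le j\le q$, define

$$F_i\equiv\{k:x_k^*\ge\alpha_i\},\qquad G_j\equiv\{k:s_k^*>\sigma_j\},$$

$$\mathcal K_{ij}\equiv\{z\in\operatorname{Ker}A:\ z_{G_j}=0,\ z_k\ge0\text{ for }k\notin F_i\},$$

$$S_{ij}\equiv F_i\cup\{k:z_k>0\text{ for some }z\in\mathcal K_{ij}\}.$$

The sets $S_{ij}$ increase with $i$ and with $j$, and $S_{ij}\cap G_j=\emptyset$. Let $(x,s)$ be strictly feasible. Then $x-x^*\in\mathcal K_{pq}$, so $S_{pq}=[n]$. The vector $s-s^*\in\operatorname{Im}A^T$ is positive outside $G_0$, so $\mathcal K_{00}=\{0\}$ and $S_{00}=\emptyset$.

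Tucker's theorem [16] states that a subspace and its orthogonal complement contain nonnegative vectors whose sum is positive. With $J=[n]\setminus(F_i\cup G_j)$, apply it to the orthogonal complements

$$\{z_J:z\in\operatorname{Ker}A,\ z_{G_j}=0\}\quad\text{and}\quad\{v_J:v\in\operatorname{Im}A^T,\ v_{F_i}=0\}.$$

We obtain $z^{ij}\in\operatorname{Ker}A$ and $v^{ij}\in\operatorname{Im}A^T$ such that

$$\begin{aligned}&z^{ij}=0\text{ outside }S_{ij}, &&z^{ij}>0\text{ on }S_{ij}\setminus F_i,\\ &v^{ij}=0\text{ on }S_{ij}, &&v^{ij}>0\text{ outside }S_{ij}\cup G_j.\end{aligned} \tag{3.1}$$

### 3.2. Staircases

For $\nu>0$, define the *staircase* of the index $k$ by

$$u_k(\nu)\equiv\max\{\min\{\alpha_i,\nu/\sigma_j\}:k\in S_{ij}\}\in(0,\infty).$$

Given $\nu$ and $t>0$, let $i(t)$ be the largest $i$ with $\alpha_i\ge t$, and let $j(t)$ be the largest $j$ with $\nu/\sigma_j\ge t$. Then $F_{i(t)}=\{k:x_k^*\ge t\}$, $G_{j(t)}=\{k:s_k^*>\nu/t\}$, and

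$$\{k:u_k(\nu)\ge t\}=S_{i(t),j(t)}. \tag{3.2}$$

Two invariance properties will be useful. First, by (3.2), a staircase is unchanged when we take the direct sum with another problem, because the cones split. Second, suppose that we *dualize*, by exchanging $x$ with $s$ and $\operatorname{Ker}A$ with $\operatorname{Im}A^T$. By (3.1), the new sets are $S'_{ij}=[n]\setminus S_{p-j,q-i}$, and by (3.2) the new staircases are $\nu/u_k(\nu)$.

**Lemma 3.1.** *If $w\in\mathcal N(1/2)$ has gap $\mu$ and $u=u(\mu)$, then*

$$\Gamma^{-1}u\le x\le\Gamma u,\qquad \Gamma^{-1}\mu/u\le s\le\Gamma\mu/u.$$

*Proof.* Fix $k$, and let $t=u_k$ and $(i,j)=(i(t),j(t))$. We find a primal feasible $x'$ with $x'_k\ge t/\bar\chi_A$ and $x'^Ts^*\le n\mu$.

If $k\in F_i$, take $x'=x^*$. Otherwise $z_k^{ij}>0$. Choose an elementary $z$ agreeing in sign with $z^{ij}$ and having $z_k=1$, and put $x'=x^*+tz/\bar\chi_A$. This vector has the required properties because $x^*_l\ge t$ wherever $z_l<0$, and $s_l^*\le\mu/t$ wherever $z_l\ne0$.

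The identity $(x-x')^T(s-s^*)=0$ gives $x'^Ts\le2n\mu$. Hence $s_k\le2n\bar\chi_A\mu/u_k$.

Now take any $t>u_k$, so that $k\notin S_{i(t),j(t)}$. The same construction, with $s^*$ and $v^{i(t),j(t)}$, gives a dual feasible $s'$ with $s'_k\ge\mu/(t\bar\chi_A)$ and $s'^Tx^*\le n\mu$. Hence $x_k\le2n\bar\chi_At$, and we let $t$ decrease to $u_k$. The two lower bounds follow from $x_ks_k\ge\mu/2$. ∎

### 3.3. Active pairs and the AS direction

Let $f_k(i,j)$ be the indicator of $k\in S_{ij}$, and let $\rho(i,j)=\operatorname{rank}A_{S_{ij}}$. For a function $f$ on the grid and $i,j\ge1$, write

$$\partial f(i,j)\equiv f(i,j)-f(i-1,j)-f(i,j-1)+f(i-1,j-1).$$

**Definition.** A pair $(i,j)\in[p]\times[q]$ is *active* if $\partial\rho(i,j)\ne0$ or $\partial f_k(i,j)\neq0$ for some $k$. An interval $[\nu_1,\nu_0]$ with $0<\nu_1<\nu_0$ is *quiet* if its interior contains no product $\alpha_i\sigma_j$ with $(i,j)$ active.

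**Lemma 3.2.** *On a quiet interval, the functions $\log u_k(\nu)$ and*

$$\psi(\nu)\equiv\max_{\mathcal B\text{ a basis}}\ \sum_{k\in\mathcal B}\log u_k(\nu)$$

*are affine in $\log\nu$.*

*Proof.* Choose $t_0>0$ below all $\alpha_i$ and all $\nu_1/\sigma_j$, and consider

$$\int_{t_0}^\infty f(i(t),j(t))\,d(\log t).$$

By (3.2), the integral equals $\log(u_k(\nu)/t_0)$ when $f=f_k$. When $f=\rho$ it equals $\psi(\nu)-m\log t_0$, since a greedy basis contains a maximal independent subset of every set (3.2).

In both cases $f(0,0)=0$. Thus $f$ is a linear combination of the indicators of the quadrants $\{i\ge i',\,j\ge j'\}$ with $(i',j')\ne(0,0)$, and for $i',j'\ge1$ the coefficient is $\partial f(i',j')$. The integral of such an indicator is $\log(\min\{\alpha_{i'},\nu/\sigma_{j'}\}/t_0)$. This is affine in $\log\nu$ unless $i',j'\ge1$ and $\alpha_{i'}\sigma_{j'}\in(\nu_1,\nu_0)$, in which case the coefficient is zero. ∎

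A quiet interval therefore determines a bipartition $(B,N)$ of $[n]$: the staircase $u_k$ is constant for $k\in B$ and proportional to $\nu$ for $k\in N$.

**Lemma 3.3.** *Let $[\nu_1,\nu_0]$ be quiet, and let $w\in\mathcal N(1/2)$ have gap $\mu\in(\nu_1,\nu_0)$. With $\theta\equiv\max\{\mu/\nu_0,\nu_1/\mu\}$, we have*

$$\varepsilon(w)\le\|(Rx_N,Rs_B)\|\le\sqrt n\,\Gamma^3\theta.$$

*Proof.* Write $u=u(\mu)$. Let $\mathcal B$ attain $\psi(\mu)$, and let $T=A_{\mathcal B}^{-1}A$, with rows indexed by $\mathcal B$. By Lemma 3.2, the weight of $\mathcal B$ is an affine minorant of the affine function $\psi$ that touches it at an interior point. So $\mathcal B$ attains $\psi$ on the whole interval.

If $T_{kl}\ne0$, then replacing $k$ by $l$ in $\mathcal B$ gives a basis, and hence $u_l(\nu)\le u_k(\nu)$ on the interval. Evaluating at $\mu$, $\nu_0$, and $\nu_1$, we obtain

$$T_{kl}\ne0\ \Longrightarrow\ \begin{cases}u_l\le u_k&\text{always},\\ u_l\le\theta u_k&\text{if exactly one of }k,l\text{ lies in }B.\end{cases} \tag{3.3}$$

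Put $\bar x=(0_B,x_N)$ and $\bar s=(s_B,0_N)$. Define $h$ by $h_{\mathcal B}=T\bar x$ and $h=0$ elsewhere, so that $\bar x-h\in\operatorname{Ker}A$. Let $x'$ be the central point of gap $\nu_1$. Since $Tx=Tx'$, we have

$$h_k=\begin{cases}\sum_{l\in N}T_{kl}x_l,&k\in\mathcal B\cap B,\\[2pt] \sum_{l\in N}T_{kl}x'_l+\sum_{l\in B}T_{kl}(x'_l-x_l),&k\in\mathcal B\cap N.\end{cases}$$

Lemma 3.1 gives $x_l\le\Gamma u_l$ and $x_l'\le\Gamma\theta u_l$ for $l\in N$, and $|x_l'-x_l|\le\Gamma u_l$ for $l\in B$. By (3.3), every term above is at most $\bar\chi_A\Gamma\theta u_k$ in absolute value. Therefore $|h|\le\Gamma^3\theta x/4$.

The same argument applies to the dual tableau $v\mapsto(v_l-\sum_{k\in\mathcal B}T_{kl}v_k)_{l\notin\mathcal B}$, whose kernel is $\operatorname{Im}A^T$. The staircases are now $\nu/u(\nu)$, and $B$ and $N$ change roles. We obtain $g$ with $\bar s-g\in\operatorname{Im}A^T$ and $|g|\le\Gamma^3\theta s/4$.

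The vectors $\delta(\Delta x+\bar x-h)$ and $\delta^{-1}(\Delta s+\bar s-g)$ are orthogonal, and their sum is $-\delta h-\delta^{-1}g$. Hence

$$\|\delta(\Delta x+\bar x)\|\le2\|\delta h\|+\|\delta^{-1}g\|\le\tfrac34\Gamma^3\theta\sqrt{n\mu}.$$

Finally, $\delta(\Delta x+\bar x)/\sqrt\mu$ equals $Rx$ on $N$ and $-Rs$ on $B$. ∎

## 4. The number of active pairs

This section proves the combinatorial result behind both upper bounds.

**Theorem 4.1.** *The number $M$ of active pairs is at most $540\,\Phi(m,n)$.*

Dualization replaces each set $S$ of the grid by its complement, whose rank in the new matrix is $n-m-|S|+\operatorname{rank}A_S$. It therefore preserves $M$. We may thus assume that $m=r$, so that $p+1\le2r$.

### 4.1. Visits and bars

Fix $j\in[q]$, which we call a *line*, and call $i=0,\dots,p$ its *positions*. Put

$$C_i\equiv S_{ij}\setminus S_{i,j-1},\qquad I_k\equiv\{i:k\in C_i\}.$$

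By monotonicity, $I_k$ is an interval. If it is nonempty, we call it the *visit* of $k$ to the line $j$. Visits of different indices are regarded as distinct. A visit is *anchored* if $s_k^*=\sigma_j$, and *free* otherwise.

Over all lines there are at most $n$ anchored visits. For fixed $i$ and $k$, at most one line has $k\in C_i$. Hence

$$\text{the total length of all visits is at most }n(p+1)\le2nr. \tag{4.1}$$

If the visit $I_k$ is free and contains $i$, then $k\notin F_i\cup G_{j-1}$. So (3.1) gives

$$z_k^{ij}>0\quad\text{and}\quad v_k^{i,j-1}>0. \tag{4.2}$$

The next lemma shows that many separated visits force many other visits to the same line.

**Lemma 4.2.** *Let $X$ be a set of free visits to a line, and let $i_1<\dots<i_d$ be positions. Suppose that each of these positions lies in a visit of $X$, and that no visit of $X$ contains two of them. Then the line has at least $d$ visits outside $X$.*

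*Proof.* Identify visits with their indices, and let $Y$ be the set of the other visits to the line. Write $z^a=z^{i_a,j}$ and $v^a=v^{i_a,j-1}$, and form the $d\times d$ matrix

$$H_{aa'}=\sum_{k\in Y}z_k^av_k^{a'}.$$

Its rank is at most $|Y|$.

Let $a\le a'$. If $z_k^av_k^{a'}\ne0$, then $k\in S_{i_a,j}\setminus S_{i_{a'},j-1}$, and so $I_k$ contains both $i_a$ and $i_{a'}$. Since $z^a$ is orthogonal to $v^{a'}$, it follows that

$$H_{aa'}=-\sum_{k\in X}z_k^av_k^{a'}.$$

This is zero for $a<a'$, and it is negative for $a=a'$ by (4.2). Thus $H$ is triangular and nonsingular, and $d\le|Y|$. ∎

To control the ranks we need a second family of intervals. Let $V_{ij}$ be the column space of $A_{S_{ij}}$, and put $E_i=V_{ij}/V_{i,j-1}$. The inclusions induce linear maps

$$0=E_{-1}\to E_0\to\dots\to E_p\to E_{p+1}=0.$$

We use the structure theorem for sequences of finite-dimensional vector spaces (see [18]). It provides a multiset of intervals in $\{0,\dots,p\}$, called *bars*, such that for $i\le i'$ the rank of $E_i\to E_{i'}$ is the number of bars containing $[i,i']$. Since $\dim E_i=\rho(i,j)-\rho(i,j-1)$, summing over all lines shows that

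$$\text{the total length of all bars is at most }m(p+1)\le2r^2. \tag{4.3}$$

**Lemma 4.3.** *On each line $j$, the following statements hold:*

(a) *every free visit is a final segment of some bar;*

(b) *if a bar starts at $i$, then a visit starts at $i$;*

(c) *if $(i,j)$ is active, then a visit starts at $i$, a visit ends at $i-1$, or a bar ends at $i-1$.*

*Proof.* Let $I_k=[i,i']$ be free, and write $v^{i',j-1}=A^Ty$. By (3.1) and (4.2), $y$ is orthogonal to $V_{i',j-1}$ but not to the $k$th column of $A$. The class of that column in $E_i$ therefore has a nonzero image in $E_{i'}$. Its image in $E_{i'+1}$ is zero, because either $i'=p$ or $k\in S_{i'+1,j-1}$. So the rank of $E_i\to E_{i'}$ exceeds that of $E_i\to E_{i'+1}$, which proves (a).

The space $E_i$ is spanned by the classes of the columns in $C_i$. If no visit starts at $i$, then $E_{i-1}\to E_i$ is onto, and (b) follows.

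If none of the three events in (c) occurs, then $C_i=C_{i-1}$, and by (b) also $\dim E_i=\dim E_{i-1}$. These two equalities say that $(i,j)$ is not active. ∎

### 4.2. Counting scale by scale

Let $P(\ell)$ be the number of visits, over all lines, that are longer than $\ell$. Let $U(\ell,\ell')$ be the sum of $\min\{|I|,\ell'\}$ over all bars $I$ longer than $\ell$.

**Lemma 4.4.** *For all integers $1\le\ell<\ell'$,*

$$M\le8\ell\,(n+P(\ell'))+7\,U(\ell,\ell').$$

*Proof.* Write $U=U(\ell,\ell')$. Cut every line into consecutive blocks of $\ell$ positions, the last block possibly being shorter. Mark each block that contains the first or last position of a visit, and let $Z$ be the number of marked blocks.

At most $U$ active pairs $(i,j)$ have a bar longer than $\ell$ ending at $i-1$. For every other active pair, Lemma 4.3(b) and (c) give an endpoint of a visit in $[i-\ell,i]$. Then $i$ lies in a marked block or in the block following one. Hence

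$$M\le U+2\ell Z. \tag{4.4}$$

We divide the marked blocks into three classes.

(i) *Blocks containing an endpoint of a visit that is anchored or longer than $\ell'$.* There are at most $2(n+P(\ell'))$ of these.

(ii) *Blocks meeting a free visit whose length lies in $(\ell,\ell']$.* By Lemma 4.3(a), such a visit lies within the last $\min\{|I|,\ell'\}$ positions of a bar $I$ longer than $\ell$. These positions meet at most $3\min\{|I|,\ell'\}/\ell$ blocks. So the class has at most $3U/\ell$ members.

(iii) *All other marked blocks.* Each of them contains a position that lies in a free visit of length at most $\ell$, and in no free visit with length in $(\ell,\ell']$. On a given line, choose one such position from each odd-numbered block of this class. The chosen positions are more than $\ell$ apart. Thus Lemma 4.2 applies, with $X$ the set of free visits of length at most $\ell'$. It bounds the number of chosen positions by the number of visits to the line that are anchored or longer than $\ell'$. The even-numbered blocks are treated in the same way. So the class has at most $2(n+P(\ell'))$ members.

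Therefore $Z\le4(n+P(\ell'))+3U/\ell$, and (4.4) gives the result. ∎

*Proof of Theorem 4.1.* Let $Q=\lceil n/r\rceil\ge2$ and $d\ge1$. We add the inequalities of Lemma 4.4 for $(\ell,\ell')=(Q^a,Q^{a+1})$, $a=0,\dots,d-1$.

A visit $I$ contributes to $\sum_aQ^aP(Q^{a+1})$ a geometric series whose terms are below $|I|/Q$. By (4.1), this sum is at most $4nr/Q\le4r^2$.

A bar $I$ contributes to $\sum_aU(Q^a,Q^{a+1})$ a last term of at most $|I|$, preceded by a geometric series whose terms are below $|I|$. By (4.3), this sum is at most $6r^2$. Consequently,

$$dM\le16\,nQ^{d-1}+74\,r^2.$$

If $n>r^2$, then $d=1$ gives $M\le90n$. Otherwise, let $d$ be the largest integer with $nQ^{d-1}\le r^2$. Then $M\le90r^2/d$. Moreover $Q^d>r^2/n\ge n/Q^2$ and $Q\le(n/r)^2$, so that

$$3d\ge d+2>\frac{\log n}{\log Q}\ge\frac{\log n}{2\log(n/r)}.$$

Hence $M\le540\,r^2\log(n/r)/\log n$. ∎

## 5. Convergence analysis

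*Proof of Theorem 2.2.* The neighborhoods, the gap, and $\varepsilon(w)$ are invariant under column scaling. We may therefore assume that $\bar\chi_A\le2\bar\chi_A^*$. Put $\Psi=\Gamma^4/\beta$.

By Theorem 4.1, $[\eta,\mu_0]$ splits into $\mathcal O(\Phi)$ quiet intervals. Let $[\nu_1,\nu_0]$ be one of them. For a term with gap $\mu\in(\nu_1,\nu_0)$, inequality (2.1) and Lemma 3.3 bound the next gap by

$$\mu^+\le\Psi\max\{\mu^2/\nu_0,\ \nu_1\}. \tag{5.1}$$

We count the terms with gap in $(\nu_1,\nu_0]$ in three groups.

(i) By the first bound in (2.1), $\mathcal O(\sqrt n\log\Psi)$ terms have $\mu>\nu_0/(2\Psi)$ or $\mu\le\Psi\nu_1$.

(ii) While $\sqrt{\nu_0\nu_1}\le\mu\le\nu_0/(2\Psi)$, the quantity $\omega=\Psi\mu/\nu_0$ lies between $\sqrt{\nu_1/\nu_0}$ and $1/2$, and (5.1) gives $\omega^+\le\omega^2$. So there are at most $\log(1+\log(\nu_0/\nu_1))$ such terms.

(iii) By (5.1), at most one term has $\Psi\nu_1<\mu<\sqrt{\nu_0\nu_1}$.

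The numbers $\log(\nu_0/\nu_1)$ add up to $\log(\mu_0/\eta)$. If there are $d$ quiet intervals, concavity bounds the total of the groups (ii) by $d\log(1+\log(\mu_0/\eta)/d)$. This expression increases with $d$, and $d=\mathcal O(\Phi)$. ∎

## 6. Instances that attain the bound

We first show that a pronounced corner of a staircase forces the algorithm to restart its quadratic convergence. We then construct problems with $\Omega(\Phi)$ such corners.

### 6.1. The cost of a corner

Call $\nu_*$ a *$\lambda$-corner* if, for some $k$, either $u_k(\nu)$ or $\nu/u_k(\nu)$ is proportional to $\min\{1,\nu/\nu_*\}$ on $[\nu_*/\lambda,\lambda\nu_*]$. Corners are preserved by direct sums and by dualization.

**Lemma 6.1.** *Let $\nu_*$ be a $\lambda$-corner with $\lambda\ge\kappa\equiv2\Gamma^2$. Then:*

(a) *no straight interval contains $[\nu_*/\kappa,\kappa\nu_*]$;*

(b) *started at a gap of at least $\nu_*$, the MTY P-C algorithm has at least $\lfloor\log(\log\lambda/\log\kappa)\rfloor$ iterates with gap in $[\nu_*/\lambda,\nu_*)$.*

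*Proof.* By symmetry, suppose that $u_k(\nu)=\alpha\min\{1,\nu/\nu_*\}$ on $[\nu_*/\lambda,\lambda\nu_*]$. On a segment violating (a), the point of gap $\nu_*$ is the convex combination of the points of gaps $\nu_*/\kappa$ and $\kappa\nu_*$, with weights $\kappa/(\kappa+1)$ and $1/(\kappa+1)$. Lemma 3.1, applied to $x_k$ at these three points, gives $\alpha/\Gamma\le2\Gamma\alpha/(\kappa+1)$. This contradicts $\kappa=2\Gamma^2$.

By (a) and Lemma 2.1, every iteration satisfies $\mu^+\ge\nu_*/\kappa$ or $\mu^2/\mu^+\le\kappa\nu_*$. In terms of $\omega=\mu/(\kappa\nu_*)$, this gives $\omega^+\ge\min\{\kappa^{-2},\omega^2\}$. The last iterate with $\mu\ge\nu_*$ has $\omega\ge1/\kappa$. The $d$th iterate after it therefore has $\omega\ge\kappa^{-2^d}$. Its gap is at least $\nu_*/\lambda$ whenever $2^d\le\log\lambda/\log\kappa$. ∎

### 6.2. A construction with many corners

By a *gate* we mean a disjunction of *terms*, each of which is a nonempty conjunction of inputs or earlier gates.

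**Lemma 6.2.** *Let $K$ be a product of $d$ integers from $[2,Q]$. There is a circuit with inputs indexed by $\mathbb Z_K$, with $dK$ gates of at most $Q$ terms each, and with outputs $1,\dots,K$, that has the following property. If the true inputs form a cyclic interval of length $\ell\in\{0,\dots,K\}$, then output $t$ is true exactly when $t\le\ell$.*

*Proof.* For $d=0$, the single input is the output. Otherwise write $K=K'D$, where $D$ is the last factor. Within each residue class $e$ modulo $D$, the true inputs again form a cyclic interval. Apply the circuit for $K'$ to each class, and denote its outputs by $o_{e,a}$.

Write $\ell=a_0D+t_0$ with $0\le t_0<D$. Then $t_0$ cyclically consecutive classes contain $a_0+1$ true inputs, and the other classes contain $a_0$. Hence, for $a\in[K']$ and $t\in[D]$, we have $\ell\ge(a-1)D+t$ exactly when

$$\bigvee_{e\in\mathbb Z_D}\big(o_{e,a}\wedge o_{e+1,a}\wedge\dots\wedge o_{e+t-1,a}\big)$$

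is true. These $K$ new gates are the outputs. ∎

**Proposition 6.3.** *For all $1\le m<n$, there is a matrix $A\in\{0,\pm1\}^{m\times n}$ of rank $m$ with the following property. For every integer $\lambda\ge2$, there are integral $b,c$ satisfying A.1, with entries of absolute value at most $n\lambda^{n^2}$, for which $\Omega(\Phi(m,n))$ of the numbers $\lambda^2,\dots,\lambda^{n^2}$ are $\lambda$-corners.*

*Proof.* Our matrices will have the form $[I\ \ W]$. Such an instance dualizes to one with matrix $A'=[-W^T\ \ I]$, right-hand side $A's^*$, and cost $x^*$. We may therefore assume that $m\le n/2$.

We can also append independent equations $x_k=1$ and zero columns of cost 1. So it suffices to use at most $m$ rows and at most $n-m$ columns outside the identity block.

*The term $n$.* Take the single equation $x_0+x_1+\dots+x_{n-m}=\lambda$, with $c_0=0$ and $c_j=\lambda^j$ for $j\ge1$. Then $u_j(\nu)=\min\{\lambda,\nu/\lambda^j\}$ for $j\ge1$, which gives $n-m\ge n/2$ corners. This also proves the proposition when $m$ is bounded by a constant.

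*The second term.* Take the circuit of Lemma 6.2 and an integer $p\ge K$. For $i,j\in[p]$, put $\alpha_i=\lambda^{p+1-i}$ and $\sigma_j=\lambda^{pj}$. Introduce nonnegative variables $\zeta_a,\bar\zeta_a$ for $a\in[p]$, a variable $x_g$ for each input or gate $g$, and a variable $x_\tau$ for each term $\tau$ of each gate.

The *supply* of an input $g$ is $\sum_{a\equiv g\ (\mathrm{mod}\ K)}\zeta_a$. The supply of a gate is the sum of $x_\tau$ over its terms. The problem is to minimize $\sum_a\sigma_{p+1-a}\zeta_a$ subject to

$$\bar\zeta_a+\zeta_a=\alpha_a\quad(a\in[p]),\qquad x_g+\sum_{\tau\text{ uses }g}x_\tau=\operatorname{supply}(g)\quad(\text{all }g).$$

There are $p+(d+1)K$ rows. The columns of $\bar\zeta_a$ and $x_g$ form an identity matrix, and there are at most $p+dKQ$ other columns. The identity basis is optimal. It has $s^*=c$, and the only nonzero entries of $x^*$ are $\bar\zeta_a=\alpha_a$.

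Given any $\zeta\ge0$, call an input true if its supply is positive. By induction along the circuit, every nonnegative solution of the second group of equations gives zero supply to each false gate. Conversely, process the gates in order, and let $x_\tau$ be $1/n'$ times the smallest supply among the arguments of $\tau$, where $n'$ exceeds the number of terms. This yields a solution with $x_g>0$ for every true $g$.

Taking $\zeta_a=\alpha_a/2$ gives a strictly feasible point. The feasible region is bounded, so the dual is also strictly feasible.

In the cone $\mathcal K_{ij}$, the variable $\zeta_a$ is an arbitrary nonnegative number if $p-j<a\le i$, and is zero otherwise. The inputs that can be true thus form a cyclic interval of length $\min\{K,\max\{0,i+j-p\}\}$. By Lemma 6.2, the variable of output $t$ lies in $S_{ij}$ exactly when $i+j\ge p+t$. Its staircase is

$$\max_{i+j=p+t}\ \min\{\alpha_i,\nu/\sigma_j\}.$$

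Consecutive values of $\alpha_i$, and of $\sigma_j$, differ by a factor of at least $\lambda$. Hence the term $(i,j)$ attains this maximum throughout $[\alpha_i\sigma_j/\lambda,\lambda\alpha_i\sigma_j]$. So $\alpha_i\sigma_j$ is a $\lambda$-corner whenever $p<i+j\le p+K$. There are at least $pK/2$ such pairs, and their products are distinct powers of $\lambda$ with exponents in $[2,p^2+p]$.

It remains to choose the parameters for large $m$. Let $Q$ be the largest power of 2 not exceeding $n/m$, and put $\bar d=\lceil\log m/\log Q\rceil$ and $p=\lfloor m/4\rfloor$. Let $K$ be the largest power of 2 with $(\bar d+1)K\le m/8$. Then $K\le p$, and $K$ is a product of $d\le\bar d$ factors from $[2,Q]$.

The problem has at most $3m/8$ rows, and at most $m/4+n/8\le n-m$ columns outside the identity block. Since $Q^2\ge n/m$, we have $\bar d+1\le6\log n/\log(n/m)$. Therefore

$$pK/2=\Omega\big(m^2\log(n/m)/\log n\big).\qquad ∎$$

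*Proof of Theorem 2.3.* Apply Proposition 6.3 with dimensions $(m-1,n-2)$ and $\lambda=2^{\lfloor\Lambda/n^2\rfloor}$. Note that $\Phi(m-1,n-2)=\Omega(\Phi(m,n))$. Take the direct sum with the problem of minimizing $x_n$ subject to $x_{n-1}+x_n=1$.

By Cramer's rule, $\bar\chi_A\le n^n$. Since $n\ge4$, it follows that $\log\kappa\le n^3/2$, and hence

$$\log\lambda/\log\kappa\ge\Lambda/n^5\ge\Lambda^{1/6}\ge4.$$

The intervals $[\nu_*/\lambda,\nu_*)$ belonging to the corners of Proposition 6.3 are disjoint and lie in $(4,2^\Lambda]$. By Lemma 6.1(b), each contains the gaps of $\Omega(\log\Lambda)$ iterates.

Now let $w$ be any iterate with gap above 4, so that $x_ns_n\ge2$. The AS equations split over the direct sum. In the last block, $\delta\Delta x$ is the orthogonal projection of $-\delta^{-1}s$ onto the scaled kernel. It is also the projection of $-\delta^{-1}c$, because $s-c\in\operatorname{Im}A^T$. Thus

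$$|\delta_n\Delta x_n|\le\delta_n^{-1}=\frac{x_n}{\sqrt{x_ns_n}}\le\frac{\sqrt{x_ns_n}}2=\frac{\delta_nx_n}{2}.$$

It follows that $|Rs_n|\le|Rx_n|$, that is, $n\in B(w)$. Every optimal solution has $x_n=0$, so the FT procedure fails at $w$. ∎

## 7. Implications for the central path and for integral data

*Proof of Theorem 2.4.* Scale the columns so that $\bar\chi_A\le2\bar\chi_A^*$, and take $\beta=1/4$. Then $2\Psi=8\Gamma^4\le(16n\bar\chi_A^*)^4$.

Let $[\nu_1,\nu_0]$ be quiet. By (5.1), one iteration from the central point of gap $\sqrt{\nu_0\nu_1}$ gives $\mu^+\le\Psi\nu_1$. By Lemma 2.1, the interval $[2\Psi\nu_1,\nu_0/(2\Psi)]$ is straight if it is nonempty. The rest of $[\nu_1,\nu_0]$ is covered by two short subintervals. Theorem 4.1 now gives the upper bound.

In the instances of Theorem 2.3, we have $\lambda\ge\kappa^4>64\kappa^2\ge(16n\bar\chi_A^*)^4$. So a short interval contains at most one of the $\Omega(\Phi)$ corners. A straight interval contains at most two, since the middle one of any three would violate Lemma 6.1(a). ∎

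For integral data of input size $L$, the FT procedure succeeds once the gap falls below a threshold of the form $2^{-\mathcal O(L)}$ [12, Lemma 2.8 and section 5]. Theorem 2.2 therefore has the following consequence.

**Corollary 7.1.** *Let $(A,b,c)$ be integral with input size $L$, and let $w^0\in\mathcal N(\beta)$ have gap $2^{\mathcal O(L)}$. In exact arithmetic, the MTY P-C algorithm with the FT procedure finds an optimal solution in*

$$\mathcal O\big(\Phi\log L+\Phi\sqrt n\,\log(\bar\chi_A^*+n)\big)$$

*iterations.*

In Theorem 2.3 the matrix stays fixed while $\Lambda$ grows, so the dependence on $L$ cannot be removed. A bound depending on $A$ alone requires a change in the algorithm, as in [4, 8, 17].

## 8. Concluding remarks

We have determined, up to constant factors and for all $2\le m\le n-2$, the worst-case coefficient of the log log term and the worst-case number of straight and short parts of the central path. Counting crossover events cannot give these bounds, in view of [10]. The saving comes from Lemma 4.2, which compares the behavior of different variables along one line of the grid.

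We do not claim that the second term in Theorem 2.2 is sharp, since each short part was estimated by the classical step-size bound. Nor have we determined $\gamma(A)$ for an individual matrix. The upper bound counts all active pairs, including those at which only the rank function bends, whereas the lower bound uses only corners. It would be interesting to know whether $\gamma(A)$ is determined, up to a constant factor, by the oriented matroid of $A$.
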